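# On the Price of Collusion in a Repeated Epidemic Dissemination Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study epidemic dissemination among $n$ rational nodes, each crashed from the start independently with a fixed positive probability. Coalitions of up to $k$ nodes may pool what they receive, and they maximize their total utility. For fixed $k$ and $n\to\infty$, we determine the exact benefit-to-cost ratio above which every coalition can be made to follow a protocol with reliability $\rho$ and fanout $f$. With free pooling and ideal threshold encryption, this ratio is $f\max\{1,(H_k-1)\rho/(1-\rho)\}$, where $H_k$ is the harmonic number. Without encryption, it is given by an explicit moment problem. In particular, colluding pairs already force a ratio of order $1/(1-\rho)$, the obstacle that indirect reciprocity was meant to remove. If $k$ grows with $n$ and $\rho\ge 1/2$, the critical ratio is $(1+o(1))\frac{f\rho}{1-\rho}\ln\min\{k,\sqrt n\}$. The lower bounds hold for every overlay, monitor, mediator and discount factor. The matching protocols assume patient nodes, reliable links, public monitoring and an obedient coordinating source. They make some messages scarce on purpose.

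**Keywords:** Epidemic Dissemination, Repeated Games, Collusion, Crash Faults.

## 1 Introduction

Epidemic protocols spread a stream by having each node relay what it receives. Relaying is costly, so nodes run by independent users need a reason to do it. The usual reason is the threat of exclusion: a node that stops relaying stops being served.

Vilaça and Rodrigues [1] measured such a threat by its *effectiveness*. This is the range of ratios $\beta/\gamma$ for which the protocol is an equilibrium, where $\beta$ is the benefit of a message and $\gamma$ the cost of sending a copy. If only the victim retaliates (direct reciprocity), a redundant protocol with reliability $\rho$ needs a ratio of order $1/(1-\rho)$. If all in-neighbors retaliate together (full indirect reciprocity), a ratio close to the fanout $f$ can suffice at any reliability.

That analysis considers one deviator at a time. A stream, however, can be copied. Two nodes may agree that one of them relays, while the other falls silent and is fed privately. Excluding the silent node achieves nothing. The protocol must punish its partner, and it does not know who the partner is. If nodes never fail, it can stop the stream for everybody. If some nodes really crash, one more silent node is lost among them.

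We ask what any protocol can achieve in this situation. We assume independent initial crashes and coalitions that maximize their total utility. The results are stated here for free pooling. The body also covers pooling that costs as much as ordinary forwarding.

- **Pairs remove the advantage of indirect reciprocity.** In a large system, every protocol that resists pairs needs a ratio of order at least $f\rho/(1-\rho)$. This holds even if only neighbors in a regular graph of large degree may collude (Theorem 5).

- **The critical ratio can be found exactly.** Fix $k$ and let $n\to\infty$. Over all protocols, including those that use ideal threshold encryption, the critical ratio is
$$f\max\Big\{1,\ (H_k-1)\frac{\rho}{1-\rho}\Big\}.$$
Over protocols that send plain copies, it is $f\rho/h_k(\rho)$, where
$$h_k(\rho)=\max_{X\in[0,1],\ \mathbb E X=\rho}\ \ \min_{1\le j\le k}\ j\,\mathbb E\big[X(1-X)^{j-1}\big]. \tag{1}$$
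The maximum is over laws of a random variable $X$. The lower bounds allow any overlay, monitor and mediator. The constructions use patient nodes, reliable links, public monitoring and a coordinating source (Theorem 12).

- **The price stops growing at coalitions of size $\sqrt n$.** If $k\to\infty$ and $\rho\ge1/2$, the critical ratio is $(1+o(1))\frac{f\rho}{1-\rho}\ln\min\{k,\sqrt n\}$, and plain copies attain it. Coalitions of every size can thus be resisted at a logarithmic price (Theorem 15).

For example, take $f=5$ and $\rho=0.99$. Plain protocols have critical ratio $5$ against single nodes and $250$ against pairs.

Section 2 reviews earlier work and Section 3 sets up the game. Section 4 proves the lower bounds and Section 5 the matching upper bounds. Section 6 discusses their limits. Four technical proofs are completed in the appendices.

## 2 Related Work

The closest work is [1] and its sequel [2], which sustains any fanout with a mediator and symmetric ciphers. Neither treats coalitions.

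Collusion is a known weakness of incentives for gossip. BAR Gossip [3] evaluates it experimentally. Kash, Friedman and Halpern [4] remark that colluders who feed one another harm that system much as crashed nodes do. LiFTinG [5] and AcTinG [6] use audits to expose colluders who misbehave while taking part in the protocol. These works study particular systems. Our lower bounds apply to all protocols, since the deviation behind them cannot be told from a crash.

Abraham, Dolev, Gonen and Halpern [7] study $k$-resilient equilibria, in which no member of a small coalition can gain. Wong and Alvisi [8] propose weaker notions that let coalitions benefit from their association without destabilizing the service. Our notion follows their idea: pooling is tolerated, but departures from the protocol are not. Bei, Chen and Zhang [9] prove an impossibility for consensus with crashes and privately communicating colluders. We know of no earlier tight bound on the price of collusion in dissemination.

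The principle that one agent among many has little influence under independent noise comes from [10, 11]. Sugaya and Wolitzky [12] apply it to anonymous repeated games, where a rational player can imitate a committed defector. Our feigned crash is an imitation of this kind. Here, however, identities are public and individual punishments are available. We determine how much force those punishments retain.

Harmonic losses are familiar from cost sharing [13], and the sharing of information goods is studied in [14]. Sampling at all scales to isolate one member of a set of unknown size is the idea of Valiant and Vazirani [15] and of the Decay protocol [16]. We also use threshold secret sharing [17] and a classical second-moment argument for increasing processes [18].

## 3 Model

### 3.1 System Model

A set $\mathcal N$ of $n$ nodes is arranged in a directed overlay. An obedient source can exchange messages with every node. In each stage $t=0,1,\dots$, the source produces a message that expires when the stage ends.

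A stage has finitely many synchronous rounds. In a round, a node may send finitely many *copies*, that is, packets carrying payload, to its out-neighbors or to the source. Control messages are free and carry no payload. The source may randomize, act as a mediator and issue keys.

Each node is *crashed* from the start with probability $\varepsilon\in(0,1)$, independently of the others. The set of crashed nodes is $F$, and the other nodes are *correct*. A crashed node never sends anything.

A set of nodes *covers* a message if the copies and keys that its members received in that stage suffice to recover it. The empty set never covers, and a superset of a covering set covers. Let $R^t$ be the set of correct nodes that cover message $t$ on their own. A protocol is *plain* if a set of correct nodes covers exactly when it meets $R^t$. The protocols of [1] are plain.

### 3.2 Monitoring Mechanism

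For the lower bounds, the source and the nodes may receive arbitrary signals about the actions taken so far. A crashed node is treated as one that chooses to send nothing, and nobody has any other information about $F$. Links may be lossy. The private exchanges of a coalition are not observed.

For the upper bounds, links are reliable and monitoring is public and perfect, as in Section 4 of [1]. At the end of a stage, the monitor reports every node that departed from its instructions.

### 3.3 Game Theoretical Model

**Stage game.** A node gains $\beta$ for a message and pays $\gamma>0$ per copy sent. Let $c_i^t$ be the number of copies that $i$ sends in stage $t$.

A coalition $S$ that covers the message passes it privately to its members outside $R^t$, at cost $\kappa\gamma$ for each. Here $\kappa\in[0,1]$, so $\kappa=0$ is free pooling and $\kappa=1$ prices pooling like forwarding. We assume
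$$\beta':=\beta-\kappa\gamma>0.$$
The total utility of $S$ in stage $t$ is then
$$u_S^t=|S|\,\beta'\,\mathbf 1[S\text{ covers}]-\sum_{i\in S}y_i^t,\qquad y_i^t=\gamma\big(c_i^t-\kappa\mathbf 1[i\in R^t]\big). \tag{2}$$
We call $y_i^t$ the *net load* of $i$. For a single node, (2) is $\beta\mathbf 1[i\in R^t]-\gamma c_i^t$, whose expectation is the utility used in [1].

**Repeated game.** Nodes have perfect recall and a discount factor $\omega\in(0,1)$. A *protocol* specifies the overlay, the monitor, and strategies for the source and the nodes. The payoff of $S$ is
$$\pi_S=(1-\omega)\sum_t\omega^t\,\mathbb E[u_S^t\mid S\cap F=\emptyset].$$

**Definition 1.** A protocol is a *$k$-equilibrium* if no set $S$ with $1\le|S|\le k$ has a joint strategy that yields a larger $\pi_S$ than following the protocol.

A coalition pools its messages whether or not it follows the protocol. Requiring in addition that pooling bring no gain would be a stronger condition, so our lower bounds apply to that condition too.

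### 3.4 Effectiveness

When all correct nodes follow the protocol, its *reliability* and *traffic* are
$$\rho=\frac{1-\omega}{n}\sum_{i,t}\omega^t\Pr[i\in R^t\mid i\notin F],\qquad c=\frac{1-\omega}{n}\sum_{i,t}\omega^t\,\mathbb E[c_i^t\mid i\notin F].$$
Its *fanout* is $f=c/\rho$ when $\rho>0$. Its mean net load is
$$L=\gamma(c-\kappa\rho)=\gamma\rho(f-\kappa).$$

**Definition 2.** Fix $\varepsilon$, $\kappa$, $k$, a reliability $\rho\in(0,1)$ and a fanout $f\ge1$ with $f>\kappa$. The *effectiveness* $\psi_k[\rho,f]$ is the set of ratios $\beta/\gamma$ that admit a sequence of $k$-equilibria with $n\to\infty$, reliability tending to $\rho$ and fanout tending to $f$. The discount factor may vary along the sequence. We write $\psi_k^{\rm plain}[\rho,f]$ when the protocols must be plain.

## 4 Arbitrary Monitoring

We first derive two constraints that every equilibrium satisfies. We apply them to pairs and then to larger coalitions.

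For a fault set $F$, a set $S$ disjoint from it and a node $i\notin F$, define
$$a[S|F]=(1-\omega)\sum_t\omega^t\Pr[S\text{ covers in stage }t\mid F],\qquad y[i|F]=(1-\omega)\sum_t\omega^t\,\mathbb E[y_i^t\mid F].$$
Both refer to runs in which all correct nodes follow the protocol.

### 4.1 Generic Results

A protocol might answer a suspicious number of crashes by imposing very large loads. The first lemma limits this option.

**Lemma 3.** In a $1$-equilibrium, $L\le\beta'\rho$, and $\mathbb E\big[y[i|F]^2\mid i\notin F\big]\le3\beta^2$ for every node $i$.

*Proof.* A node can stop sending at any moment. Its expected remaining cost therefore never exceeds $\beta$, which bounds the second moment of its total cost. The complete proof is in Appendix A.1. ∎

**Lemma 4.** Suppose that a set $S$ of size $j\ge2$ cannot gain by deviating, and let $i\in S$. With expectations conditional on $F\cap S=\emptyset$,
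$$\mathbb E\Big[j\beta'a[S|F]-\sum_{v\in S}y[v|F]\Big]\ \ge\ \mathbb E\Big[j\beta'a[S\setminus\{i\}\,|\,F\cup\{i\}]-\sum_{v\in S\setminus\{i\}}y[v\,|\,F\cup\{i\}]\Big].$$

*Proof.* The left side is the payoff from following the protocol. Now let $i$ never send anything, while the other members follow the protocol as if they were alone. Given $F$, the run has the same law as a run with fault set $F\cup\{i\}$. The coalition covers whenever $S\setminus\{i\}$ does, and the net load of $i$ is at most zero. By (2), this deviation yields at least the right side. ∎

### 4.2 Indirect Reciprocity is not Sufficient

The next theorem needs only pairs, and each node needs only $D$ possible partners.

**Theorem 5.** Let $Q$ be a $D$-regular undirected graph on $\mathcal N$, with $D\ge 1$, and let $\nu_D=\sqrt{\varepsilon(1-\varepsilon)D}$. If no single node and no pair adjacent in $Q$ can gain by deviating, then
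$$\frac\beta\gamma\ \ge\ \frac{c-\kappa\rho}{2(1-\rho)+5/\nu_D}.$$

*Proof.* For a node $v$, let $r_v(F)=a[\{v\}|F]$ and $y_v(F)=y[v|F]$. Let $\bar r_v$ and $\bar y_v$ be their means given $v\notin F$. For $g\in\{r_v,y_v\}$ and a neighbor $i$ of $v$, put
$$\partial_ig=\mathbb E[g\mid v,i\notin F]-\mathbb E[g\mid v\notin F,\ i\in F].$$

Given $v\notin F$, the standardized crash indicators of the neighbors are orthonormal. Their inner products with $g$ are $-\sqrt{\varepsilon(1-\varepsilon)}\,\partial_ig$. The Bessel and Cauchy–Schwarz inequalities give
$$\frac1D\sum_i|\partial_ig|\le\frac{\sqrt{\operatorname{Var}g}}{\nu_D}.$$
The variance is at most $1/4$ for $r_v$, and at most $3\beta^2$ for $y_v$ by Lemma 3.

Apply Lemma 4 to $S=\{v,i\}$ and use $a[S|F]\le1$. This gives
$$2\beta'(1-\bar r_v)\ \ge\ \bar y_i+\varepsilon\,\partial_vy_i+\partial_iy_v-2\beta'(1-\varepsilon)\,\partial_ir_v.$$
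Average over ordered adjacent pairs. Both $v$ and $i$ are then uniform, so
$$2\beta'(1-\rho)\ge L-(2\sqrt3+1)\beta/\nu_D.$$
The claim follows from $\beta'\le\beta$ and $2\sqrt3+1<5$. ∎

Taking $D=n-1$ shows that perfect reliability at a fixed fanout $f>\kappa$ requires $\beta/\gamma=\Omega(\sqrt n)$.

### 4.3 Every Coalition Size Costs Reliability

A coalition of size $j$ keeps its last member working only if that member adds about $L/(j\beta')$ to its probability of covering. These increments must all fit between $\rho$ and $1$. To make this exact, we must control the effect of collective punishments.

Let $\nu=\sqrt{\varepsilon(1-\varepsilon)n}$. Write $\mathbb E_j$ for expectation over $M\sim\mathrm{Bin}(n-j,\varepsilon)$, the number of crashes outside a correct coalition of size $j$. Conditioning on one node gives
$$\mathbb E_{j-1}g(M)=(1-\varepsilon)\,\mathbb E_jg(M)+\varepsilon\,\mathbb E_jg(M+1). \tag{3}$$

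**Lemma 6.** Let $2\le j\le\nu$.

(a) Every function $g$ satisfies $|\mathbb E_jg-\mathbb E_1g|\le\sqrt2\,(\varepsilon j/\nu)\,(\mathbb E_1g^2)^{1/2}$.

(b) If $g$ takes values in $[0,1]$, then $|\mathbb E_jg-\mathbb E_{j-1}g|\le\varepsilon/\nu$.

*Proof.* Both parts follow from the second moment of a likelihood ratio. The complete proof is in Appendix A.2. ∎

Let $a_j(m)$ be the average of $a[S|F]$ over disjoint sets with $|S|=j$ and $|F|=m$. Put $A_j=\mathbb E_ja_j(M)$, so that $A_1=\rho$ and $A_j\le1$. Recall that $H_K=\sum_{j=1}^K1/j$.

**Theorem 7.** In every $k$-equilibrium, for every integer $K$ with $2\le K\le\min\{k,\nu\}$,
$$\beta'(1-\rho)\ \ge\ L\,(H_K-1)-\frac{8\beta K}{\nu}. \tag{4}$$
Moreover, for $2\le j\le K$,
$$\beta'(A_j-A_{j-1})\ \ge\ \frac Lj-\frac{7\beta j}\nu. \tag{5}$$

*Proof.* Let $\ell(m)$ be the average of $y[i|F]$ over $|F|=m$ and $i\notin F$. Then $\mathbb E_1\ell=L$. By Lemma 3 and Jensen's inequality, $\mathbb E_1\ell^2\le3\beta^2$. Put $d_j=\mathbb E_j\ell-L$. Then $d_1=0$, and Lemma 6(a) gives
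$$|d_j|\le\tfrac52\,\beta\varepsilon j/\nu. \tag{6}$$

Average Lemma 4 over all $S$ of size $j$ and all $i\in S$. Given $|F|=m$, the pair $(S\setminus\{i\},F\cup\{i\})$ is uniform among disjoint pairs of sizes $j-1$ and $m+1$. Hence
$$j\beta'A_j-j(L+d_j)\ \ge\ j\beta'\,\mathbb E_ja_{j-1}(M+1)-(j-1)\,\mathbb E_j\ell(M+1).$$
By (3) and Lemma 6(b),
$$\mathbb E_ja_{j-1}(M+1)=A_{j-1}+\frac{1-\varepsilon}\varepsilon\big(\mathbb E_{j-1}a_{j-1}-\mathbb E_ja_{j-1}\big)\ge A_{j-1}-\frac1\nu.$$
Also by (3), $\mathbb E_j\ell(M+1)=L+d_j+(d_{j-1}-d_j)/\varepsilon$. Substituting and dividing by $j$,
$$\beta'(A_j-A_{j-1})\ \ge\ \frac Lj+\frac{d_j}j-\frac{j-1}{j\varepsilon}(d_{j-1}-d_j)-\frac\beta\nu. \tag{7}$$
By (6), the last three terms total at most $(\frac72+5j)\beta/\nu\le7\beta j/\nu$ in absolute value. This proves (5).

For (4), sum (7) over $j=2,\dots,K$. The left side becomes $\beta'(A_K-\rho)\le\beta'(1-\rho)$. Summation by parts gives
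$$\sum_{j=2}^K\frac{j-1}j(d_{j-1}-d_j)=\sum_{j=2}^{K-1}\frac{d_j}{j(j+1)}-\frac{K-1}Kd_K,$$
which is at most $\frac32\max_{j\le K}|d_j|$ in absolute value. By (6), the total error is at most $(\frac52+\frac{15}4+1)\beta K/\nu\le8\beta K/\nu$. ∎

In a plain protocol, the increments $A_j-A_{j-1}$ cannot be chosen freely. This leads to the moment problem (1), whose maximum exists by weak compactness.

**Lemma 8.** If $\beta/\gamma\in\psi_k^{\rm plain}[\rho,f]$, then $\beta'h_k(\rho)\ge\gamma\rho(f-\kappa)$.

*Proof.* Let $X$ be the fraction of correct nodes reached in a random stage. Then $A_j=\mathbb E[1-(1-X)^j]+o(1)$, and (5) applies. The complete proof is in Appendix A.3. ∎

## 5 Public Monitoring

The lower bounds show what a protocol must do: each member of a coalition has to bring something that its partners lack. We now build protocols with this property.

### 5.1 Lotteries and Punishing Strategies

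To *seal* a message with threshold $\theta$, the source encrypts it and hands out key shares. Any $\theta$ shares open it, and fewer reveal nothing. We treat this as an ideal primitive, with $\theta=\infty$ meaning that the message cannot be opened. Plain protocols do not use it.

A *lottery* is the law of a pair $(X,\theta)$, with $X\in[0,1]$ and $\theta\in\{1,2,\dots\}\cup\{\infty\}$.

**Definition 9.** The *lottery protocol* with mean quota $\bar p$ starts with all nodes in good standing. Each stage has four steps.

1. Every node in good standing answers a roll call. Those that do not are expelled.
2. The source draws a fresh pair $(X,\theta)$. It puts each node in good standing into a set $T$ independently with probability $X$. If $\theta>1$, it seals the message and gives one share to each node of $T$.
3. Each node of $T$ gets a random quota in $\{\lfloor\bar p\rfloor,\lceil\bar p\rceil\}$ with mean $\bar p$. The source publishes a plan that addresses these copies to out-neighbors in $T$ or to the source. It adds copies of its own, addressed to nodes of $T$, so that all of $T$ is reached. A node sends its quota when it first receives a planned copy, and sends nothing else.
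4. Nodes reported by the monitor are expelled. Expulsion is permanent.

A plan exists on every overlay, because the source can reach every node. Proposition 13 shows that the source need not send much.

Let $\alpha_m=\Pr[\mathrm{Bin}(m,X)\ge\theta]$ be the probability that $m$ nodes in good standing cover. The protocol has reliability $\alpha_1$ and traffic $\bar p\,\mathbb EX$. The *$k$-margin* of the lottery is
$$h=\min_{1\le m\le k}m(\alpha_m-\alpha_{m-1}).$$

**Lemma 10.** Suppose that $\delta:=\beta'h-L>0$ and $\omega\delta\ge(1-\omega)\gamma\lceil\bar p\rceil k$. Then the lottery protocol is a $k$-equilibrium. Following it is in fact optimal for each correct coalition of size at most $k$, from the start of every stage and for every fault set.

*Proof.* Fix $S$ of size $j\le k$. If $m$ members are in good standing, following the protocol yields
$$W(m)=j\beta'\alpha_m-mL$$
per stage. This does not depend on the standing of other nodes. For $1\le m\le j$, we have $W(m)-W(m-1)\ge\delta$.

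Consider any joint strategy. Let $m_t$ be the number of members in good standing after the roll call of stage $t$. Let $I_t$ indicate that one of them is reported in that stage. Compare the stage with compliant play under the same draws.

- The source and the nodes outside $S$ give copies and shares only to $T$. So $S$ covers only if it would also cover by complying.
- A member that is in $R^t$ only because of the deviation received an unplanned copy from another member. That copy costs $\gamma$ and saves $\kappa\gamma\le\gamma$.
- If $I_t=0$, all planned copies are sent. If $I_t=1$, the omitted copies save at most $\gamma\lceil\bar p\rceil k$.

The draws are made after the roll call, so
$$\mathbb Eu_S^t\le\mathbb EW(m_t)+\gamma\lceil\bar p\rceil k\,\mathbb EI_t.$$

Suppose that $m$ members are in good standing at the start. Then $m_t\le m-\sum_{\tau<t}I_\tau$, and hence $W(m_t)\le W(m)-\delta\sum_{\tau<t}I_\tau$. The payoff is therefore at most
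$$W(m)+\sum_t\omega^t\,\mathbb EI_t\,\big((1-\omega)\gamma\lceil\bar p\rceil k-\omega\delta\big)\ \le\ W(m).\qquad∎$$

The required patience does not depend on $n$ or on $\varepsilon$.

### 5.2 Scarcity is Sufficient

A lottery with $\theta\equiv1$ gives a plain protocol, and
$$\alpha_m-\alpha_{m-1}=\mathbb E[X(1-X)^{m-1}].$$
The largest $k$-margin of such a lottery with mean $\rho$ is thus $h_k(\rho)$.

A stage with $X$ near $1/j$ has a constant chance of reaching exactly one member of a coalition of size $j$. Since $j$ is unknown, the next lottery gives equal weight to all scales.

**Lemma 11.** For $k\ge2$ and $1/2\le\rho<1$,
$$\frac{1-\rho}{\ln k+2}\ \le\ h_k(\rho)\ \le\ \frac{1-\rho}{H_k-1}.$$
The lower bound is achieved with $X\in\{0\}\cup[1/k,1]$.

*Proof.* For an optimal $X$,
$$h_k(\rho)(H_k-1)\le\sum_{j=2}^k\mathbb E[X(1-X)^{j-1}]\le\mathbb E[1-X].$$
This is the upper bound.

For the lower bound, put $h=(1-\rho)/(\ln k+2)$. Let $\mu$ have density $h/x$ on $[1/k,1]$, together with an atom of mass $eh$ at $1/k$. For $1\le j\le k$,
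$$j\int x(1-x)^{j-1}d\mu=h\Big(1-\frac1k\Big)^j+eh\,\frac jk\Big(1-\frac1k\Big)^{j-1}\ge h\Big(1-\frac jk\Big)+h\,\frac jk=h.$$
Furthermore,
$$\int x\,d\mu=h\Big(1+\frac{e-1}k\Big)\le2h\le\rho,\qquad\int(1-x)\,d\mu\le h(\ln k+e-1)\le1-\rho.$$
Add mass $\rho-\int x\,d\mu$ at $1$ and mass $1-\rho-\int(1-x)\,d\mu$ at $0$. The result is a probability law with mean $\rho$ and $k$-margin at least $h$. ∎

We can now match the lower bounds of Section 4.

**Theorem 12.** Fix $\varepsilon,\rho\in(0,1)$, $\kappa\in[0,1]$, $k\ge1$, and $f\ge1$ with $f>\kappa$. Define
$$v_k=\kappa+(f-\kappa)\max\Big\{1,\ (H_k-1)\frac\rho{1-\rho}\Big\},\qquad v_k^{\rm plain}=\kappa+(f-\kappa)\frac\rho{h_k(\rho)}.$$
Then
$$(v_k,\infty)\subseteq\psi_k[\rho,f]\subseteq[v_k,\infty),\qquad(v_k^{\rm plain},\infty)\subseteq\psi_k^{\rm plain}[\rho,f]\subseteq[v_k^{\rm plain},\infty).$$
In each chain, the right inclusion holds under any monitoring and the left one uses public monitoring. The inclusion $(v_k,\infty)\subseteq\psi_k[\rho,f]$ also uses sealing.

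*Proof.* Let $L=\gamma\rho(f-\kappa)$ and $h^*=\min\{\rho,(1-\rho)/(H_k-1)\}$, with $h^*=\rho$ if $k=1$. Then $\beta/\gamma\ge v_k$ is equivalent to $\beta'h^*\ge L$. Likewise, $\beta/\gamma\ge v_k^{\rm plain}$ is equivalent to $\beta'h_k(\rho)\ge L$. The same holds with strict inequalities.

*Necessity.* Let $n\to\infty$ in Lemma 3 and, if $k\ge2$, in (4) with $K=k$. This gives $\beta'h^*\ge L$. The plain case is Lemma 8.

*Sufficiency.* For plain protocols, take $\theta\equiv1$, $\bar p=f$ and a maximizer $X$ of (1). The $k$-margin is $h_k(\rho)$.

With sealing, take $X\equiv1$, $\bar p=f\rho$ and
$$\Pr[\theta=1]=\rho,\qquad\Pr[\theta=j]=h^*/j\quad(2\le j\le k).$$
These probabilities sum to at most $1$. Put the remaining mass on $\theta=\infty$. Since $\alpha_m-\alpha_{m-1}=\Pr[\theta=m]$, the $k$-margin is $h^*$.

Both protocols have reliability $\rho$ and fanout $f$ for every $n$. When $\beta/\gamma$ exceeds the respective threshold, Lemma 10 applies for $\omega$ close to $1$. ∎

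For single nodes, both thresholds equal $f$, in agreement with the optimum in [1]. For pairs, Jensen's inequality gives $h_2(\rho)=\min\{\rho,2\rho(1-\rho)\}$, so
$$v_2^{\rm plain}=\kappa+(f-\kappa)\max\Big\{1,\frac1{2(1-\rho)}\Big\}.$$
For $\rho\ge1/2$, Lemma 11 shows that $v_k^{\rm plain}/v_k\to1$ as $k\to\infty$. Encryption thus does not improve the leading term.

The protocols need neither a dense overlay nor many copies from the source.

**Proposition 13.** Suppose that the nodes lie on a ring and each has its next $D$ nodes as out-neighbors. Let $\bar p\ge1$ and $X\in\{0\}\cup[x_0,1]$. If $D\ge\ln n/((1-\varepsilon)x_0)$, there are plans under which the source sends at most two copies per stage in expectation.

*Proof.* Each node of $T$ sends its first copy to the next node of $T$ on the ring, provided that this node is at most $D$ steps away. Otherwise the source serves that next node. One more copy from the source starts the dissemination, and the remaining copies are addressed arbitrarily as Definition 9 allows.

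Given $X>0$, nodes belong to $T$ independently with probability at least $(1-\varepsilon)x_0$. The expected number of long gaps is therefore at most $ne^{-(1-\varepsilon)x_0D}\le1$. ∎

For the lottery of Lemma 11, degree $O(k\log n)$ suffices.

### 5.3 The Price Saturates

The error in (4) grows to the order of $\beta$ when $K$ is of order $\sqrt n$. This reflects a real change. Larger coalitions have enough at stake to be deterred by a rule that depends on the number of absent nodes.

**Lemma 14.** Fix $\varepsilon$, $\rho$, $f$ and $\kappa$ as in Theorem 12, and let $K=\lceil\sqrt n\ln n\rceil$. Suppose that a lottery with $\theta\equiv1$ and mean $\rho$ has a $K$-margin $h$ with $\beta'h>\gamma\rho(f-\kappa)$. For $n\ge n_0(\varepsilon)$ and $\omega$ close to $1$, there is a plain $n$-equilibrium under public monitoring. Its reliability and fanout tend to $\rho$ and $f$ as $n\to\infty$.

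*Proof.* The lottery deters coalitions of size at most $K$. In addition, the source stops the stream if far too many nodes are absent, and takes over part of the work if unusually few are. A larger coalition of correct nodes expects the second event, and each feigned crash reduces its reward. The complete proof is in Appendix B. ∎

**Theorem 15.** Fix $\varepsilon$, $f$ and $\kappa$ as in Theorem 12, and fix $\rho\in[1/2,1)$ and $\eta\in(0,1)$. Let $k_n\le n$ tend to infinity, and put
$$V_n=(f-\kappa)\frac\rho{1-\rho}\ln\min\{k_n,\sqrt n\}.$$

(a) If $\beta_n/\gamma\le(1-\eta)V_n$, no sequence of $k_n$-equilibria has reliability tending to $\rho$ and fanout tending to $f$.

(b) If $\beta_n/\gamma\ge(1+\eta)V_n$, there is such a sequence of plain protocols, under public monitoring and for suitable discount factors.

*Proof.* For (a), apply (4) with $K=\min\{k_n,\lfloor\sqrt n/\ln n\rfloor\}$. Then $K/\nu\to0$ and $H_K-1\sim\ln\min\{k_n,\sqrt n\}$. Any such sequence would therefore have $\beta_n/\gamma\ge(1-o(1))V_n$.

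For (b), let $K=\min\{k_n,\lceil\sqrt n\ln n\rceil\}$ and take the lottery of Lemma 11 for $K$. Its $K$-margin satisfies $\beta_n'h>\gamma\rho(f-\kappa)$ as soon as
$$\frac{\beta_n}\gamma>\kappa+(f-\kappa)\frac\rho{1-\rho}(\ln K+2)=(1+o(1))V_n.$$
Apply Lemma 10 if $K=k_n$, and Lemma 14 otherwise. ∎

## 6 Discussion and Future Work

The price comes from the combination of crashes and collusion. With crashes and $k=1$, any ratio above $f$ suffices. With collusion and no crashes, any ratio above $f$ again suffices for patient nodes, because the source can end the stream after the first defection. When both are present and $f>\kappa$, no monitor can keep the required ratio bounded as the system grows and the reliability tends to one.

The factor $f-\kappa$ identifies what colluders save. If private sharing costs as much as forwarding, they save only the redundant copies, $f-1$ per message. Reducing redundancy then reduces the price of collusion in proportion.

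Three limits should be kept in mind:

- As in [1], the goal is to keep every correct node forwarding. Whether a designer should pay this price, or let some nodes leave and be fed by their partners, depends on how much the overlay needs them.
- Coalitions maximize total utility, which presumes a common owner or side payments. Our protocols keep them working but do not stop them from pooling.
- The constructions rely on a source that plans the dissemination, and on free control traffic.

Two questions remain open. One is whether the same thresholds can be reached with private monitoring and no central plan. The other concerns coalitions confined to small neighborhoods of the overlay, where Theorem 5 leaves room for local collective punishments.

## A Arbitrary Monitoring

### A.1 Proof of Lemma 3

A node that never sends obtains at least zero. Averaging over nodes gives $\beta\rho-\gamma c\ge0$, which is $L\le\beta'\rho$.

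Fix $i$ and condition on $i\notin F$. Number the rounds of the whole game by $\tau=0,1,\dots$. If round $\tau$ lies in stage $t$, let $z_\tau$ be $(1-\omega)\omega^t\gamma$ times the number of copies that $i$ sends in it. Put $C_\tau=\sum_{\tau'\ge\tau}z_{\tau'}$. Let $\mathcal G_\tau$ be generated by the observations and choices of $i$, up to and including its choice for round $\tau$.

For $B\in\mathcal G_\tau$, consider the following deviation. Node $i$ runs the protocol until it has computed its choice for round $\tau$. If $B$ has occurred, it discards that choice and never sends again. Otherwise it continues.

On $B$, this saves $C_\tau$ and loses discounted benefits of at most $\beta$. The equilibrium condition gives $\mathbb E[\mathbf 1_BC_\tau]\le\beta\Pr[B]$. Hence $\mathbb E[C_\tau\mid\mathcal G_\tau]\le\beta$. Since $z_\tau$ is $\mathcal G_\tau$-measurable,
$$\mathbb EC_0^2\le2\sum_\tau\mathbb E[z_\tau C_\tau]\le2\beta\,\mathbb EC_0\le2\beta^2.$$

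The discounted net load equals $C_0$ minus a quantity in $[0,\kappa\gamma]\subseteq[0,\beta]$. Its square is at most $C_0^2+\beta^2$. Its conditional expectation given $F$ is $y[i|F]$, so Jensen's inequality completes the proof. ∎

### A.2 Proof of Lemma 6

Let $1\le r\le N$, and let $\Lambda$ be the likelihood ratio of $\mathrm{Bin}(N-r,\varepsilon)$ with respect to $\mathrm{Bin}(N,\varepsilon)$. Let $Z$ contain each of $N$ points independently with probability $\varepsilon$. Let $U$ and $U'$ be independent uniform $r$-subsets of these points. Then
$$\Lambda(|Z|)=(1-\varepsilon)^{-r}\Pr[U\cap Z=\emptyset\mid Z].$$
Consequently,
$$\mathbb E\Lambda^2=\mathbb E(1-\varepsilon)^{-|U\cap U'|}=\mathbb E\prod_{x\in U}\Big(1+\frac\varepsilon{1-\varepsilon}\mathbf 1[x\in U']\Big)\le\Big(1+\frac{\varepsilon r}{(1-\varepsilon)N}\Big)^r.$$
For the last step, expand the product and note that $l$ given points all lie in $U'$ with probability at most $(r/N)^l$.

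By Cauchy–Schwarz, the two means of a function $g$ differ by at most $(\mathbb E\Lambda^2-1)^{1/2}(\mathbb Eg^2)^{1/2}$. Both moments here are taken under $\mathrm{Bin}(N,\varepsilon)$.

For (a), take $N=n-1$ and $r=j-1$. Since $r^2/N\le j^2/n$ and $\varepsilon j/\nu\le1$,
$$\mathbb E\Lambda^2-1\le e^{(\varepsilon j/\nu)^2}-1\le2(\varepsilon j/\nu)^2.$$

For (b), take $r=1$ and $N=n-j+1$. We have $N\ge n/2$, because $j\le\nu\le\sqrt n/2$. So $\mathbb E\Lambda^2-1\le2\varepsilon^2/\nu^2$. Apply the bound to $g-1/2$. ∎

### A.3 Proof of Lemma 8

Take a sequence of plain $k$-equilibria as in Definition 2, with reliabilities $\rho_n$ and net loads $L_n$. For the protocol on $n$ nodes, draw a uniform node $i$, a fault set conditional on $i\notin F$, and a stage $t$ with probability $(1-\omega)\omega^t$. Run the protocol and put
$$X_n=\frac{|R^t|}{n-|F|}.$$
Given $F$, the node $i$ is uniform among the correct nodes. Hence $\mathbb EX_n=\rho_n$.

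Let $g_j(m)=\mathbb E[1-(1-X_n)^j\mid|F|=m]$. The protocol is plain, so $a_j(m)$ is the probability that $j$ correct nodes sampled without replacement meet $R^t$. The value $g_j(m)$ is the same probability with replacement. Therefore
$$|a_j(m)-g_j(m)|\le\frac{j^2}{n-m}\qquad(m\le n-j).$$

For fixed $j$, we have $\mathbb E_j[1/(n-M)]\to0$. Lemma 6(a) gives $\mathbb E_jg_j-\mathbb E_1g_j\to0$. Thus
$$A_j=\mathbb E[1-(1-X_n)^j]+o(1).$$
Using (5) for $2\le j\le k$ and Lemma 3 for $j=1$, we obtain
$$\beta'\,j\,\mathbb E[X_n(1-X_n)^{j-1}]\ge L_n-o(1)\qquad(1\le j\le k).$$

Pass to a subsequence along which $X_n$ converges in law. The limit has mean $\rho$ and satisfies these inequalities with right side $\gamma\rho(f-\kappa)$. The claim follows from (1). ∎

## B Public Monitoring

### Proof of Lemma 14

Put $L=\gamma\rho(f-\kappa)>0$, $\delta=\beta'h-L>0$ and $z=2\sqrt{n\ln n}$. For $w>0$, let $\varphi(w)=\min\{1,2z/w\}$. We use Hoeffding's inequality [19] in the form
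$$\Pr\big[|\mathrm{Bin}(N,\varepsilon)-\varepsilon N|\ge x\big]\le2e^{-2x^2/n}\qquad(N\le n,\ x>0).$$

**The protocol.** Modify the lottery protocol with $\bar p=f$ as follows. The first roll call is the first move of the game. Let $w$ be $\varepsilon n+z$ minus the number of nodes absent from it.

- If $w\le0$, the source stops the stream forever.
- If $w>0$, each stage uses the usual quotas with probability $(\kappa+\varphi(w)(f-\kappa))/f$. Otherwise the source serves $T$ directly and all quotas are zero. A node in good standing thus has mean net load $\varphi(w)L$.
- If any node is expelled after the first roll call, the source stops the stream forever.

Suppose that all correct nodes comply, and condition on a given node being correct. Then $0<w<2z$ with probability $1-o(1)$, and in that event $\varphi(w)=1$. So the reliability and fanout tend to $\rho$ and $f$.

**Deviations after the first roll call.** Fix a coalition of size $j$. If the stream has stopped, or no member is in good standing, the coalition obtains at most zero. Otherwise, with $m\ge1$ members in good standing, complying yields
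$$j\beta'\alpha_m-m\varphi(w)L\ \ge\ j(\beta'\rho-L)\ \ge\ \delta$$
per stage. Here we used $\alpha_m\ge\alpha_1=\rho\ge h$.

Missing a later roll call ends the stream at once. As in Lemma 10, any other deviation gains nothing unless a member in good standing is reported. In that case it gains at most $\gamma\lceil f\rceil n$ in one stage and ends the stream. Neither is profitable if $\omega\delta\ge(1-\omega)\gamma\lceil f\rceil n$.

**Deviations at the first roll call.** The coalition chooses the number $b$ of absent members before learning $M\sim\mathrm{Bin}(n-j,\varepsilon)$. From now on, write $w=\varepsilon n+z-M$. By the preceding argument, its best payoff given $b$ and $M$ is
$$W_b=\mathbf 1[b<w]\big(j\beta'\alpha_{j-b}-(j-b)\varphi(w-b)L\big)\ge0.$$
It remains to show that $\mathbb EW_b\le\mathbb EW_0$ for $1\le b\le j$.

*Case $j\le K$.* If $b\ge w$, then $W_b=0\le W_0$. Otherwise $\varphi(w-b)\ge\varphi(w)$, and the margin gives
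$$W_0-W_b\ge j\beta'(\alpha_j-\alpha_{j-b})-b\varphi(w)L\ge b\delta.$$

*Case $j>K$.* Outside an event of probability at most $2n^{-8}$, we have $\varepsilon j\le w\le\varepsilon j+2z$. Since $z/K\to0$, for $n\ge n_0(\varepsilon)$ this implies
$$\frac{8z}{1-\varepsilon}\le w\le\frac{1+\varepsilon}2\,j,\qquad\varphi(w)=\frac{2z}w\le\frac{1-\varepsilon}4.$$
We claim that then $W_0-W_b\ge(1-\varepsilon)L/n$. Using $\alpha_{j-b}\le\alpha_j$, there are three possibilities.

- If $b\ge w$, the loss is $W_0\ge jL(1-\varphi(w))\ge3jL/4$.
- If $b<w$ and $\varphi(w-b)=1$, the loss is at least
$$L\big(j-w-j\varphi(w)\big)\ge(1-\varepsilon)jL/4.$$
- If $b<w$ and $\varphi(w-b)=2z/(w-b)$, the loss is at least
$$2zL\Big(\frac{j-b}{w-b}-\frac jw\Big)=\frac{2zL\,b\,(j-w)}{w(w-b)}\ge\frac{(1-\varepsilon)zL}j.$$

Each bound is at least $(1-\varepsilon)L/n$ for large $n$, which proves the claim.

On the exceptional event, $W_b-W_0\le jL\le nL$. Therefore
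$$\mathbb E[W_b-W_0]\le L\Big(2n^{-7}-(1-2n^{-8})\frac{1-\varepsilon}n\Big)<0$$
for $n\ge n_0(\varepsilon)$. No coalition of any size gains by deviating. ∎
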